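# The pass complexity of spectral clustering with heterogeneous degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eom, Hwang, Kim, and Jang recently showed that node degrees can improve the test matrix of randomized spectral clustering. Their gain is a prefactor, and the iteration still needs order $\log n$ passes over the graph. We determine how many passes the degrees can save. For the degree-corrected stochastic block model, the answer is the number of iterations of an explicit concave map built from the degree sequence, started at the volume fraction of the $\ell$ largest hubs, where $\ell$ is the sketch dimension. A new linear method, the degree-weighted sweep, attains this number. We prove a matching lower bound for all algorithms that exchange messages along edges and receive a global broadcast of limited length. For power-law degrees with exponent $2<\tau<3$, block Krylov iteration from a Gaussian start needs $\Theta(N)$ passes, where $N=\log n/\log(\text{minimum degree})$. The optimal number is $\log N/|\log(\tau-2)|+O(1)$, even when $n^{1-\varepsilon}$ bits may be broadcast.

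## 1. Introduction

Spectral clustering embeds the nodes of a graph using a few eigenvectors of its normalized adjacency matrix. On a large graph these are computed iteratively. Each product with the matrix is a pass over the edges and, on a distributed machine, a round of communication.

Randomized subspace iteration and block Krylov iteration use $O(\log n)$ passes when the spectral gap is constant [13, 16]. Distributed averaging on block models has the same guarantee [3]. For spiked Gaussian matrices the logarithm is necessary [20], and the exact threshold for polynomial filters is known [21]. The recent dimension-independent bounds of [12] require a starting vector that already has constant overlap with the target.

Real networks have hubs, and their degrees are cheap to obtain. Eom, Hwang, Kim, and Jang [10] observed that leverage scores are proportional to degrees in the degree-corrected stochastic block model (DC-SBM). Their degree-stratified randomized projection (DS-RP) uses this to assign sketch columns to degree strata. They leave open the best allocation and the value of rules that adapt during the iteration. Clustering a dense core first is also a known heuristic [18]. Behind these proposals is one question: given the degrees and a sketch dimension, how few passes suffice?

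We answer this question for the DC-SBM.

- We introduce the *degree-weighted sweep*, which uses the degrees in every pass. It needs only products with the adjacency matrix and diagonal scalings (Theorem 4.1).
- We prove a lower bound that allows arbitrary computation at the nodes and a broadcast computed from the entire graph. It covers adaptive allocation rules (Theorem 4.2).
- For all degree sequences with minimum at least $\lceil\log n\rceil^4$, the two bounds agree up to a constant factor. Under two further conditions, their leading constants agree (Theorem 4.3).
- For power laws with $2<\tau<3$ and minimum degree as small as order $\log n$, the bounds agree up to an additive constant (Theorem 5.1). DS-RP with any allocation and Gaussian block Krylov iteration both need exponentially more passes (Proposition 5.2).

The constant $1/|\log(\tau-2)|$ is familiar from distances in scale-free graphs [5, 9, 14]. Short distances do not by themselves make an eigensolver fast, as Proposition 5.2 shows. Our point is that a suitably weighted iteration converges about as fast as information can travel from the hubs.

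Section 2 fixes the model, and Section 3 describes the method. Section 4 states the general bounds, and Section 5 applies them to power laws. Section 6 lists open questions. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Spectral clustering

Let $A$ be the adjacency matrix of a graph on $\{1,\dots,n\}$, with degrees $d_i$ and $D=\operatorname{diag}(d_i)$. Let $S=D^{-1/2}AD^{-1/2}$ have eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_i$, with $u_1\propto D^{1/2}\mathbf 1$. For $k$ communities, the target is $Z_\star=[u_2,\dots,u_k]$. As in [10], the error of a matrix $Q$ with orthonormal columns is
$$\operatorname{dist}(Z_\star,Q)=\|(I-QQ^\top)Z_\star\|_2 .$$

### 2.2. Passes

**Definition 2.1.** A *$(t,b)$-algorithm* computes a message $M\in\{0,1\}^b$ as an arbitrary function of $A$ and outputs a vector $y$ with $\|y\|_2\le1$. The entry $y_v$ is an arbitrary function of $v$, $M$, and the subgraph $\mathcal G_v$ induced by the nodes within distance $t$ of $v$. All these functions may use the model parameters and shared random numbers. The algorithm *fails* if $\|Z_\star^\top y\|_2\to0$ in probability.

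The definition covers $t$ products with $A$ or $S$, with any rowwise operations in between. Computing the degrees counts as one pass. Global quantities, such as allocations, shifts, and orthogonalization or Ritz coefficients, are placed in $M$ at finite precision. For example, a vector in a block Krylov space of width $\ell$ and depth $t$ is specified by $O(\ell t)$ numbers. The definition excludes solving the problem on one machine and sending back all $n$ entries.

### 2.3. Degree heterogeneity

Fix $k\ge2$, a positive probability vector $\pi\in\mathbb R^k$, and a symmetric positive definite matrix $B$ with nonnegative entries and $B\pi=\mathbf 1$. Let $\beta=\max B_{aa'}\ge1$. For weights $\psi_1\ge\dots\ge\psi_n>0$, put
$$\Psi=\sum_i\psi_i,\qquad p_i=\psi_i/\Psi .$$
The labels $\sigma_i$ are drawn independently from $\pi$. Given the labels, distinct nodes $i,i'$ are joined independently with probability
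$$\mathcal A_{ii'}=\psi_i\psi_{i'}B_{\sigma_i\sigma_{i'}}/\Psi .$$
Thus $\psi_i$ is essentially the expected degree, and $p_i$ is proportional to the population leverage score up to constants [10]. The model is *symmetric* if $\pi$ and $B$ are invariant under permutations of the labels.

Write $L=\lceil\log n\rceil$. Throughout, we assume
$$\beta\psi_1^2\le\Psi,\qquad \psi_n\ge C_0L, \tag{2.1}$$
where $C_0$ is a large absolute constant. It follows that $n\le\Psi\le n^2$ and $p_1\le n^{-1/2}$. We set $\delta=\log L/\log\psi_n\le1$. All statements concern $n\to\infty$, and "with high probability" means with probability tending to one. The constants $c,C>0$ may depend on the parameters that are held fixed.

The degree sequence enters our results through
$$F(m)=\sum_{i=1}^n p_i\min\{1,m\psi_i\},\qquad \mathcal T(m)=\min\{s\ge0:F^s(m)=1\},\qquad \Phi_\ell=\sum_{i\le\ell}p_i ,$$
where $F^s$ is the $s$-fold iterate. We call $\mathcal T(\Phi_\ell)$ the *depth* of the degree sequence at sketch dimension $\ell$.

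These quantities have a simple informal meaning. Suppose that an iterate has squared overlap $m$ with the target. One pass gives node $i$ an observation of its label with signal-to-noise ratio about $m\psi_i$. Weighting the nodes by leverage gives the new overlap $F(m)$. The starting value $\Phi_\ell$ is, up to a constant, the largest value over all allocations of the degree-based approximation to the design functional $\Phi$ in [10].

**Proposition 2.2.** *The map $F$ is nondecreasing and concave. For $0<m<1$:*

1. *$F(m)\ge\min\{1,\psi_nm\}$, and hence $\mathcal T(m)\le1+\log(1/m)/\log\psi_n$.*
2. *$(\theta F)^s(\theta'm)\le\theta^s\theta'F^s(m)$ for $\theta,\theta'\ge1$. The reverse inequality holds for $0<\theta,\theta'\le1$.*
3. *$\mathcal T(m^\theta)\le\theta\,\mathcal T(m)+1$ for $\theta\ge1$.*

We consider sketch dimensions that satisfy, for some fixed $\gamma>0$,
$$\ell\ge L,\qquad\Phi_\ell\le n^{-\gamma}. \tag{2.2}$$

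## 3. The degree-weighted sweep

### 3.1. Degree estimates and schedule

Place each node in a reference set $R$ independently with probability $1/2$, and let $\hat d=2A\mathbf 1_R$. The sweep uses only edges outside $R$, which are independent of $\hat d$ given $R$ and the labels. Let $\hat d_{(j)}$ be the $j$th largest entry of $\hat d$, let $\hat\Psi=\sum_i\hat d_i$, and define $\hat F$ as $F$ with $\hat d$ in place of $\psi$.

Choose $j\in\{L,\dots,\ell\}$ to maximize $j\hat d_{(j)}$. For a parameter $\kappa\in(0,1)$, set
$$m_0=\frac{j\hat d_{(j)}}{L\hat\Psi},\qquad m_s=\kappa\hat F(m_{s-1}),\qquad t=\min\{s\ge1:m_s=\kappa\}. \tag{3.1}$$
The number $m_s$ is a conservative prediction of the overlap after $s$ passes.

### 3.2. Sketch construction

The sweep starts from a Gaussian matrix concentrated on the hubs by the soft threshold
$$\varphi_i=\exp\Bigl(-\bigl(\hat d_{(j)}^{1/2}-\hat d_i^{1/2}\bigr)_+\big/\sqrt L\Bigr). \tag{3.2}$$

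**Algorithm 3.1 (degree-weighted sweep).**

*Input:* $A$, a sketch dimension $\ell$, a parameter $\kappa$, and an integer $q\ge1$.

1. Compute $d$ and $\hat d$ in one pass. Compute $j$, $t$, and $m_0,\dots,m_t$ from (3.1).
2. Assign each node outside $R$ independently and uniformly to one of the layers $\mathcal B_0,\dots,\mathcal B_t$.
3. Draw a standard Gaussian matrix $G\in\mathbb R^{n\times j}$. Set $(Y_0)_{i,:}=\varphi_i\hat d_i^{-1/2}G_{i,:}$ for $i\in\mathcal B_0$, and set the other rows to zero.
4. For $s=1,\dots,t$, set
$$(Y_s)_{i,:}=\frac{(AY_{s-1})_{i,:}}{\hat d_i+1/m_{s-1}}\qquad\text{if } i\in\mathcal B_s\text{ and }\hat d_i\le4\hat d_{(L)},$$
and set the other rows to zero.
5. Return an orthonormal basis $Q$ of the range of $S^qD^{1/2}Y_t$.

Step 4 uses the degree regularization of [4, 19], with a regularizer $1/m_{s-1}$ that decreases along the sweep. Nodes with degree above this level average their neighbors. Nodes below it, whose observations are still mostly noise, are damped. The random layers are a form of color coding [1], and they make successive passes independent.

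The algorithm makes $t+q+1$ passes. Step 4 uses each edge at most once in total, so the cost is $O(q\ell\operatorname{nnz}(A)+n\ell^2)$ operations. We analyze it in exact arithmetic.

## 4. Analysis of the number of passes

### 4.1. Range capture by the sweep

Let $\Phi_\ell^*=\max_{L\le j\le\ell}jp_j$.

**Theorem 4.1.** *Assume (2.2), $\psi_\ell\ge L^3$, and*
$$\kappa\ge\max\{L^{-3},\psi_n^{-3/4}\},\qquad\kappa\,\mathcal T(\Phi_\ell)^3\to0 .$$
*Then, with high probability, Algorithm 3.1 satisfies*
$$t\le(1+C\delta)\,\mathcal T(\Phi_\ell^*)+C,\qquad\operatorname{dist}(Z_\star,Q)\le\frac{C}{\sqrt\kappa}\Bigl(\frac{C}{\sqrt{\psi_n}}\Bigr)^{q}.$$
*For $q\le L$, it yields an algorithm in the sense of Definition 2.1, with the same bound on the passes and $b=O(\ell L^2)$, that outputs any prescribed column of $Z_\star$ up to this error plus $O(1/n)$.*

Already $q=1$ gives error $O(\psi_n^{-1/8})$. The spectral gap is bounded below by Lemma B.1. Hence the Rayleigh–Ritz bound of [10, Section 4.3] transfers the estimate to the Ritz vectors, at the price of one more pass and a constant factor.

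### 4.2. A lower bound for all algorithms

A purely local algorithm cannot break the symmetry between the communities; see [15]. A single broadcast bit could do so in principle. The next theorem shows that $b$ bits are worth little more than the labels of the $b$ largest hubs.

**Theorem 4.2.** *Let the model be symmetric, let $1\le b\le n$, and define*
$$\Lambda=L^{t+3}e^{12L/\log L},\qquad \bar m_0=\Lambda\Phi_b,\qquad\bar m_{s+1}=\beta F(\bar m_s).$$
*If $\bar m_{t+1}\le L^{-2}$, then every $(t,b)$-algorithm fails.*

### 4.3. The optimal number of passes

The same map governs both bounds, which gives our main result.

**Theorem 4.3.** *Let the model be symmetric with $\psi_n\ge L^4$. Assume (2.2), let $b\le\ell n^{o(1)}$, and put $\mathcal T=\mathcal T(\Phi_\ell)$. Run Algorithm 3.1 with $\kappa=L^{-3}$ and $q=1$. Then $\operatorname{dist}(Z_\star,Q)\to0$ in probability, and the following hold.*

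1. *With high probability, the algorithm makes $O(\mathcal T)$ passes. Every $(t,b)$-algorithm with $t\le c\mathcal T-C$ fails.*
2. *Suppose also that $\delta\to0$ and $\psi_1\le n^{o(1)}\psi_L$. Then, with high probability, the algorithm makes at most $(1+o(1))\mathcal T+C$ passes. For each fixed $\varepsilon>0$, every $(t,b)$-algorithm with $t\le(1-\varepsilon)\mathcal T-C$ fails.*

The conditions in part 2 say that the minimum degree exceeds every power of $\log n$, and that the largest weight is not polynomially larger than the $L$th largest. No shape is imposed on the rest of the sequence. The sketch dimension fixes the starting point $\Phi_\ell$, and the whole degree sequence fixes the progress per pass.

## 5. Power-law degree sequences

### 5.1. A doubly logarithmic law

Let $V(x)=\sum_{\psi_i\ge x\psi_n}p_i$. The weights follow a *power law with exponent $\tau>2$* if, for some fixed $\rho>0$,
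$$V(x)\le Cx^{2-\tau}\quad(x\ge1),\qquad V(x)\ge cx^{2-\tau}\quad(1\le x\le n^\rho).$$
For $\tau\le3$, an example is $\psi_i=\psi_n\min\{(n/i)^{1/(\tau-1)},n^\rho\}$ with $\rho<1/2$ and polylogarithmic $\psi_n$. Put $N=\log n/\log\psi_n$.

**Theorem 5.1.** *Let the model be symmetric, with power-law weights of exponent $2<\tau<3$ that satisfy (2.1). Fix $\varepsilon>0$, let $L\le\ell\le n^{1-\varepsilon}$ and $b\le n^{1-\varepsilon}$, and set*
$$t_\tau=\frac{\log N}{|\log(\tau-2)|}.$$
*With high probability, Algorithm 3.1 with $\kappa=L^{-1/2}$ and $q=1$ attains $\operatorname{dist}(Z_\star,Q)=o(1)$ in at most $t_\tau+C$ passes. Every $(t,b)$-algorithm with $t\le t_\tau-C$ fails.*

In particular, raising the sketch dimension from $\log n$ to $n^{1-\varepsilon}$ saves only a bounded number of passes.

The exponent $3$ is a threshold. For $\tau\ge3$, the integral formula in (C.1) gives $F(m)\le CL\psi_nm$, so the depth is $\Theta(N)$ under (2.2).

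### 5.2. Comparison with existing methods

DS-RP returns the range of a power of $T_\perp=\frac12(I+S)-u_1u_1^\top$ applied to a test matrix $\Omega$.

**Proposition 5.2.** *Let $\Omega\in\mathbb R^{n\times\ell}$ with $\ell=n^{o(1)}$. In each case below, with high probability, every unit vector $y$ in the stated space has $\|Z_\star^\top y\|_2=o(1)$.*

1. *The space is $\operatorname{range}(T_\perp^q\Omega)$ with $q\le L/6$, and the law of $\Omega$ given $A$ is invariant under sign changes of its rows.*
2. *The space is $\operatorname{range}[\Omega,S\Omega,\dots,S^q\Omega]$ with $q\le cN$, the matrix $\Omega$ is standard Gaussian and independent of $A$, and $\Psi=O(n\psi_n)$.*

Part 1 covers the Gaussian and CountSketch variants of DS-RP with any strata and any allocation, even one computed from the exact eigenvectors. The last condition in part 2 holds for every power law, because nodes of weight $O(\psi_n)$ carry half of the volume.

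For $2<\tau<3$, polylogarithmic $\psi_n$, and $L\le\ell=n^{o(1)}$, we obtain the following comparison.

| Method | Passes |
|---|---|
| DS-RP with any allocation | $\Omega(\log n)$ |
| Gaussian block Krylov iteration | $\Theta(\log n/\log\log n)$ |
| Degree-weighted sweep | $(1+o(1))\log\log n/\lvert\log(\tau-2)\rvert$ |
| Any algorithm with $n^{1-\varepsilon}$ broadcast bits | at least the previous line, minus $O(1)$ |

The upper bound in the second line is the standard one [13], with the contraction factor $O(\psi_n^{-1/2})$ from Lemma B.1.

## 6. Conclusion

The number of passes needed for the spectral embedding of a DC-SBM graph is the depth of its degree sequence. Using the degrees in the test matrix of DS-RP leaves the order $\log n$ unchanged. Using them in every pass gives an exponential and optimal reduction on scale-free graphs.

Three cases remain open: the leading constant for general sequences with polylogarithmic minimum degree, the lower bound for asymmetric models, and bounded average degree, where the target itself must be regularized. Our results are asymptotic, and we have not tested the method numerically.

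## Appendix A. Proof for Section 2

*Proof of Proposition 2.2.* Each summand of $F$ is nondecreasing, concave, and zero at the origin. Part 1 is immediate. The ratio $F(m)/m$ is nonincreasing, so $F(\theta m)\le\theta F(m)$ for $\theta\ge1$, and the reverse holds for $\theta\le1$. Part 2 follows by induction.

For part 3, let $s=\mathcal T(m)$. The $s$ ratios $F^{i+1}(m)/F^i(m)$ with $i<s$ are nonincreasing and have product $1/m$. Hence $F(m')/m'\ge m^{-1/s}$ for all $m'\le m$. Therefore $\lceil(\theta-1)s\rceil$ iterations take $m^\theta$ to at least $m$. ∎

## Appendix B. Proofs for Section 4

### B.1. Spectral estimates

Let $Z=[u_1,\dots,u_k]$ and $Z_c=[u_{k+1},\dots,u_n]$. Define $\mathcal A_{ii}$ by the same formula as $\mathcal A_{ii'}$. Then
$$S=XBX^\top+E,\qquad X_{ia}=\frac{\psi_i1\{\sigma_i=a\}}{\sqrt{d_i\Psi}},\qquad E=D^{-1/2}(A-\mathcal A)D^{-1/2}.$$
Let $\chi^a$ be the vector with entries $\sqrt{p_i}\,(1\{\sigma_i=a\}-\pi_a)$.

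**Lemma B.1.** *With high probability, the following hold with $\eta=C\psi_n^{-1/2}$.*

- *(a) For all $i$, we have $d_i,\hat d_i\in[\psi_i/2,2\psi_i]$ and $|\hat d_i^{1/2}-\psi_i^{1/2}|\le C\sqrt L$.*
- *(b) $\|E\|_2\le\eta$, $\|X\|_2^2\le2$, $\lambda_k\ge c$, $|\lambda_i|\le\eta$ for $i>k$, and $\|Z_c^\top X\|_2\le C\eta$.*
- *(c) Each column of $Z_\star$ is within $o(1)$ of a vector $\sum_ac_a\chi^a$ with $|c_a|\le C$.*
- *(d) Every row of $Z$ has norm at most $n^{-1/4+o(1)}$.*

*Proof.* (a) Since $B\pi=\mathbf 1$, given $\sigma_i$ alone the entries $A_{ii'}$, $i'\ne i$, are independent with means $\psi_ip_{i'}$. So $d_i$ and $\hat d_i/2$ are sums of independent Bernoulli variables, and $d_i,\hat d_i$ have means in $[\psi_i-1,\psi_i]$. Bernstein's inequality bounds all $|d_i-\psi_i|$ and $|\hat d_i-\psi_i|$ by an absolute constant times $\sqrt{\psi_iL}$. This gives (a) when $C_0$ is large.

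(b) We use [2, Corollary 3.12 and Remark 3.13]. Suppose that a symmetric matrix has independent centered entries bounded by $s_*$, and that the variances in each row sum to at most $s^2$. Then its norm exceeds $4s+x$ with probability at most $n\exp(-cx^2/s_*^2)$.

Given the labels, apply this to the off-diagonal entries $(A-\mathcal A)_{ii'}/\sqrt{\psi_i\psi_{i'}}$, with $s_*=1/\psi_n$ and $s^2=\beta n/\Psi\le\beta/\psi_n$. The diagonal entries have size at most $1/\psi_1$. Together with (a), this gives $\|E\|_2\le\eta$.

By Chebyshev's inequality, $\sum_{\sigma_i=a}p_i\to\pi_a$ in probability. Hence $X^\top X$ is diagonal with entries in $[c,2]$, and Weyl's inequality gives the eigenvalue bounds. Finally, $\|Z_c^\top XBX^\top\|_2\le2\eta$, and $BX^\top$ has a bounded right inverse.

(c) Let $\bar X_{ia}=\sqrt{p_i}\,1\{\sigma_i=a\}$. The sum $\sum_ip_i(d_i/\psi_i-1)^2$ has expectation $O(1/\psi_n)$. With (a), this gives $X=\bar X+o(1)$ and $u_1=\bar X\mathbf 1+o(1)$ in norm. By (b), a column $z$ of $Z_\star$ equals $\bar X\mathbf c+o(1)$ with $\|\mathbf c\|_2\le C$. Orthogonality to $u_1$ gives $\pi^\top\mathbf c=o(1)$. Now use $\bar X\mathbf c=\sum_ac_a\chi^a+(\pi^\top\mathbf c)\bar X\mathbf 1$.

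(d) A column $z$ of $Z$ with eigenvalue $\lambda\ge c$ satisfies, for every $J$,
$$z=\sum_{r<J}\lambda^{-r-1}E^rXBX^\top z+\lambda^{-J}E^Jz .$$
The absolute row sums of $D^{-1}(A-\mathcal A)$ are at most $1+2\beta$, and the entries of $D^{-1/2}X$ are at most $2/\sqrt\Psi$. Hence $|z_i|\le C^J\sqrt{p_1}+(C\eta)^J$. Take $J=\lceil L/\log L\rceil$. ∎

### B.2. Range capture

*Proof of Theorem 4.1.* We work on the event that $\hat d$ satisfies Lemma B.1(a). The same bounds then relate $\hat d_{(i)}$ to $\psi_i$, and $F/8\le\hat F\le8F$.

**Step 1: the schedule.** We have
$$p_L/4\le\Phi^*_\ell/(4L)\le m_0\le4jp_j/L\le\kappa .$$
Each step $s<t$ multiplies $m_{s-1}$ by at least $\kappa\psi_n/2\ge\psi_n^{1/4}/2$. Thus $t$ is finite, and $m_0\le m_s\le\kappa$ for $s\le t$.

Let $s=\mathcal T(\Phi_\ell^*)$. If $t>s$, Proposition 2.2(2) gives $m_s\ge(\kappa/8)^s/(4L)$. Since $\kappa\ge L^{-3}$, at most $1+C\delta(s+1)$ steps remain. This proves the bound on $t$.

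Moreover, $\Phi^*_\ell\ge n^{-2}\ge\Phi_\ell^{2/\gamma}$, so Proposition 2.2 yields
$$t=O(\mathcal T(\Phi_\ell)),\qquad t=o(L),\qquad\kappa t^3\to0,\qquad t\le\psi_n^{1/4}. \tag{B.1}$$

**Step 2: every layer represents every community.** Define $\bar\varphi_i$ by (3.2) with $\psi_j,\psi_i$ in place of $\hat d_{(j)},\hat d_i$. Then $c\le\varphi_i/\bar\varphi_i\le C$. Put $\nu=\sum_i\bar\varphi_i^2\ge j$. Since $\psi_j\ge L^3$, every node with $\psi_i<\psi_j/4$ has $\bar\varphi_i^2\le1/n$. The remaining nodes therefore contribute at least $\nu/2$ to $\nu$.

Next let $w_i(m)=p_i\min\{1,m\psi_i\}$. Then
$$\frac{F(m)}{w_1(m)}\ge\sum_i\frac{\psi_i^2}{\psi_1^2}\ge\frac{\psi_n\Psi}{\psi_1^2}\ge\psi_n\ge2L .$$
So the nodes $i\ge L$ contribute at least half of $F(m)$.

We claim that, with high probability, for all labels $a$ and all $1\le s\le t$,
$$\sum_{\substack{i\in\mathcal B_0,\ \sigma_i=a\\ \psi_i\ge\psi_j/4}}\bar\varphi_i^2\ge\frac{c\nu}t,\qquad\sum_{\substack{i\in\mathcal B_s,\ \sigma_i=a\\ i\ge L}}w_i(m_{s-1})\ge\frac{cF(m_{s-1})}t. \tag{B.2}$$
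We use Chernoff's bound in the following form. If numbers in $[0,w]$ with sum $W$ are retained independently with probability $\theta$, the retained sum is below $\theta W/2$ with probability at most $e^{-\theta W/(8w)}$.

First retain the nodes with $i\notin R$ and $\sigma_i=a$. Take a union bound over all possible $j\ge L$, with failure probabilities $e^{-cj}$. Take another over the $O(L)$ dyadic values $m\in[n^{-2}/2,1]$, with failure probabilities $e^{-c\psi_n}$. Rounding $m_{s-1}$ to a dyadic value changes $w_i$ by a factor of at most two.

Now condition on $R$, $\sigma$, and $\hat d$, which determine $j$ and $t$, and apply the bound to the layer assignment. The failure probability is at most $ke^{-cL/t}+kte^{-c\psi_n/t}$, which is $o(1)$ by (B.1). This proves (B.2).

**Step 3: the starting matrix.** For a matrix $U$ with $n$ rows, let
$$\|U\|_p^2=\sum_ip_i\|U_{i,:}\|_2^2,$$
and let $\mu(U)$ be the matrix with rows $\sum_{\sigma_i=a}p_iU_{i,:}$, $a=1,\dots,k$. We show by induction that there are $n\times k$ matrices $U_s=Y_sK_s$ with
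$$\mu(U_s)=I_k,\qquad\|U_s\|_p^2\le1/m_s. \tag{B.3}$$

Given everything but $G$, the entries of $\mu(Y_0)$ are independent centered Gaussians. By (B.2), their variances are at least $c\psi_j\nu/(t\Psi^2)$, and they are constant along rows. With high probability, a standard Gaussian $k\times j$ matrix has smallest singular value at least $\sqrt j/2$ [8, Theorem II.13]. Also with high probability, $\|\operatorname{diag}(\varphi)G\|_2\le\|\varphi\|_2+2\sqrt j$ [13, Propositions 10.1 and 10.3]. Hence
$$\sigma_{\min}(\mu(Y_0))^2\ge\frac{cj\psi_j\nu}{t\Psi^2},\qquad\|\operatorname{diag}(\sqrt{p_i})\,Y_0\|_2^2\le\frac{C\nu}\Psi .$$
Thus $U_0=Y_0\,\mu(Y_0)^\dagger$ satisfies $\|U_0\|_p^2\le Ct/(jp_j)\le1/m_0$, because $t=o(L)$.

**Step 4: one pass.** Condition on the labels, $R$, the edges meeting $R$, the layers, $G$, and the edges used in earlier steps of the sweep. The edges between $\mathcal B_{s-1}$ and $\mathcal B_s$ are still independent with means $\mathcal A_{ii'}$.

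Suppose that (B.3) holds for $U=U_{s-1}$ and $m=m_{s-1}$. Let $g_i=1/(\hat d_i+1/m)$ on the rows kept in step 4 of the algorithm, and $g_i=0$ elsewhere. Put $h_i=\psi_ig_i$ and $U'=\operatorname{diag}(g)AU=Y_sK_{s-1}$. We have
$$g_i\le m,\qquad h_i\le2\min\{1,m\psi_i\}.$$
Every node $i\ge L$ in $\mathcal B_s$ is kept and has $h_i\ge\frac13\min\{1,m\psi_i\}$. Every kept node has $\psi_i\le16\psi_L$, so
$$\max_ih_i\le32(\psi_L/\psi_n)F(m).$$

The rows of $U'$ are independent. Since $\mu(U)=I_k$, row $i$ has mean $h_iB_{\sigma_i,:}$. Its total variance is at most $\beta g_i^2\psi_i\|U\|_p^2\le\beta g_ih_i/m$. Therefore
$$\mathbb E\|U'\|_p^2\le C\sum_ip_ih_i\le CF(m).$$
Furthermore, $\mathbb E\mu(U')=\operatorname{diag}\bigl(\sum_{\sigma_i=a}p_ih_i\bigr)B$, whose smallest singular value is at least $cF(m)/t$ by (B.2). Using $p_ig_i=h_i/\Psi$ and $m\ge p_L/4$, we obtain
$$\mathbb E\|\mu(U')-\mathbb E\mu(U')\|_F^2\le\frac\beta{m\Psi}\sum_ip_ih_i^2\le\frac{CF(m)^2}{\psi_n}.$$

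Choose a small constant $c'$. By Markov's inequality, outside an event of probability at most $Ct^2/\psi_n+C\kappa t^2\le C'\kappa t^2$,
$$\sigma_{\min}(\mu(U'))\ge\frac{cF(m)}{2t},\qquad\|U'\|_p^2\le\frac{c'F(m)}{\kappa t^2}.$$
Then $U_s=U'\mu(U')^{-1}$ satisfies $\|U_s\|_p^2\le1/(8\kappa F(m))\le1/m_s$. The failure probabilities of all $t$ steps sum to $O(\kappa t^3)=o(1)$.

**Step 5: the final passes.** We now also use the rest of Lemma B.1. For $x=D^{1/2}U_t\mathbf c$, relation (B.3) with $m_t=\kappa$ gives
$$X^\top x=\sqrt\Psi\,\mathbf c,\qquad\|x\|_2^2\le2\Psi\|\mathbf c\|_2^2/\kappa .$$
Consequently,
$$\sqrt{\kappa/2}\,\|x\|_2\le\|X^\top x\|_2\le\sqrt2\,\|Z^\top x\|_2+C\eta\|x\|_2 .$$
Since $\eta=o(\sqrt\kappa)$, we get $\|Z^\top x\|_2\ge c\sqrt\kappa\|x\|_2$. It follows that
$$\|Z_c^\top S^qx\|_2\le C\kappa^{-1/2}(\eta/\lambda_k)^q\,\|Z^\top S^qx\|_2 .$$
The vectors $S^qx$ form a $k$-dimensional subspace of $\operatorname{range}(Q)$. The last inequality bounds the tangent of its largest principal angle with the $k$-dimensional space $\operatorname{range}(Z)$. This proves the error bound.

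**Step 6: the broadcast.** The schedule and the thresholds are determined by $O(t)$ integers of $O(L)$ bits each. Steps 3 and 4 give $\|K_t\|_2\le n^{Ct}$, and with high probability $\|D^{1/2}Y_t\|_2\le n^{Ct}$. By Step 5, the projection of a column of $Z_\star$ onto the subspace above is $S^qD^{1/2}Y_t\mathbf c'$ with $\|\mathbf c'\|_2\le n^{C(t+q)}$.

Broadcast $(1-1/n)\mathbf c'$, rounded to $O(L^2)$ bits per entry. The resulting vector has norm at most one and differs from the projection by $O(1/n)$. On the exceptional event, the message instructs the nodes to output zero. ∎

### B.3. The lower bound

We use the following form of Shearer's inequality [6]; see also [11].

**Lemma B.2.** *Let $\xi_1,\xi_2,\dots$ be finitely many independent variables, and let $M$ be discrete. If each index lies in at most $h$ of the sets $J_1,\dots,J_r$, then $\sum_g\mathrm I(M;\xi_{J_g})\le h\,\mathrm I(M;\xi)$.*

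*Proof.* By independence, $\mathrm I(M;\xi_i\mid\xi_J)=\mathrm I(M,\xi_J;\xi_i)$ for $i\notin J$, and this increases with $J$. The chain rule therefore gives $\mathrm I(M;\xi_{J_g})\le\sum_{i\in J_g}\mathrm I(M;\xi_i\mid\xi_1,\dots,\xi_{i-1})$. Sum over $g$. ∎

Neighborhoods are discovered adaptively, so we apply the lemma one round at a time, in the spirit of pointer-chasing arguments [17]. The truncated path count in Step 1 below follows the method of [9].

*Proof of Theorem 4.2.* Fix the shared random numbers and a label $a$. By Lemma B.1(c), it suffices to show that $\mathbb E|y^\top\chi^a|\to0$ uniformly over algorithms. Append the sign $\epsilon\in\{\pm1\}$ of $y^\top\chi^a$ to $M$. The entropy of $M$ is then at most $2b$.

Since $\beta F(m)\ge\min\{1,m\}$, the hypothesis forces $\bar m_0\le\dots\le\bar m_{t+1}\le L^{-2}$. As $\Phi_b\ge b/n$, it also gives $\Lambda b\le n$ and $t=o(L)$.

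Realize the graph as $A_{ii'}=1\{\xi_{ii'}\le\mathcal A_{ii'}\}$, with independent uniform variables $\xi_{ii'}$ indexed by unordered pairs. Let $H$ be the graph of pairs with $\xi_{ii'}\le\beta\psi_i\psi_{i'}/\Psi$. It contains the observed graph and has independent edges. The *variables at node $i$* are $\sigma_i$ and all $\xi_{ii'}$. A *seed* is a node drawn from $(p_i)$, independently of everything else.

**Step 1: admissible paths.** Call a self-avoiding path $(v_0,\dots,v_s)$ in $H$, with $s\le t$, *admissible* if
$$\psi_{v_i}\le\min\{\psi_b,1/\bar m_{t-i}\}\qquad(0\le i\le s).$$
Fix a node $u$. Consider paths of length $s$ from a seed to $u$ that satisfy this condition for $i<s$. Their expected number is at most
$$p_u\prod_{i<s}\Bigl(\beta\sum_{\psi_w\le1/\bar m_{t-i}}p_w\psi_w\Bigr)\le p_u\prod_{i<s}\frac{\bar m_{t-i+1}}{\bar m_{t-i}}=p_u\frac{\bar m_{t+1}}{\bar m_{t-s+1}}. \tag{B.4}$$
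The nodes $u$ that violate the condition at position $s$ have total mass at most $\Phi_b+F(\bar m_{t-s})\le2\bar m_{t-s+1}$. Hence
$$\mathbb P\{\text{some path of length at most }t\text{ from a seed is inadmissible}\}\le2(t+1)L^{-2}\to0. \tag{B.5}$$
The endpoint of an admissible path has $p_u\le p_b\le\Phi_b/b$. So, by (B.4), the expected number of admissible paths from a seed to any given node is at most
$$\omega=\frac{t+1}{L^2\Lambda b}.$$

**Step 2: few seeds reach the same node.** Let $\mathcal N_s(v)$ be the set of endpoints of admissible paths of length at most $s$ from $v$. For $r$ independent seeds, let $h^*$ be the largest number of seeds whose sets $\mathcal N_t$ share a node. We claim that, for integers $h\ge1$,
$$\mathbb P\{h^*\ge h\}\le n\bigl(r/(\Lambda b)\bigr)^h. \tag{B.6}$$

Suppose that $h$ given seeds have admissible paths to $u$. Keep the first path, and stop each later one when it first meets the paths already kept. The resulting paths are admissible and edge-disjoint. Each has at most $h(t+1)$ possible endpoints once the earlier ones are fixed. Summing over such families bounds the probability by $(h(t+1)\omega)^h$. A union bound over $u$ and over the at most $(er/h)^h$ choices of seeds gives (B.6), since $e(t+1)^2\le L^2$.

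**Step 3: the message says little about one neighborhood.** For a tuple $\Gamma$ of seeds, let $\mathcal V_s(\Gamma)$ record the names and values of the variables at $\bigcup_{v\in\Gamma}\mathcal N_s(v)$. Let $\mathcal V_{-1}$ be empty.

The pair $(\Gamma,\mathcal V_{s-1}(\Gamma))$ determines every $\mathcal N_s(v)$ with $v\in\Gamma$. The variables are thus revealed in rounds, each chosen from the values seen before. Given this history, the unrevealed variables remain independent.

Let $J_0=L/\log L$, and define $J$ by $L^{J+1}\le\Lambda b<L^{J+2}$. Then $t<J\le J_0$. For tuples of $L^j$ seeds, put
$$I_{s,j}=\mathrm I(M;\mathcal V_s(\Gamma)\mid\Gamma),\qquad h_j=\frac{3J_0}{J+1-j}.$$
By (B.6), such a tuple has $h^*\le h_j$ except with probability $n^{-2}$, for each $1\le j\le J$.

Split the tuple into $L$ groups $\Gamma_g$ of $L^{j-1}$ seeds. For each group and each $0\le s\le t$, the chain rule gives
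$$I_{s,j-1}\le I_{s-1,j}+\mathrm I\bigl(M;\mathcal V_s(\Gamma_g)\mid\Gamma,\mathcal V_{s-1}(\Gamma)\bigr).$$
Fix a history in which no node lies in more than $h_j$ of the sets $\mathcal N_s(v)$. Each variable belongs to at most two nodes, so it is read by at most $2h_j$ groups. We may then apply Lemma B.2 to the variables newly revealed in round $s$. The other histories contribute at most $2bn^{-2}\le2/n$. Averaging over $g$, we obtain
$$I_{s,j-1}\le I_{s-1,j}+\frac{2h_j}L\,I_{s,j}+\frac2n. \tag{B.7}$$

We have $I_{-1,j}=0$, $I_{s,J}\le2b$, and $1\le2h_j\le L$. Unroll (B.7) from $I_{t,0}$ to level $J$. There are at most $2^J$ branches. A branch with a nonzero terminal term takes the first term of (B.7) at most $t$ times, so its coefficient is at most
$$L^{t-J}\prod_{j=1}^J2h_j=L^{t-J}\frac{(6J_0)^J}{J!}.$$
Since $(12J_0)^J/J!\le e^{12J_0}$ and $L^{-J}\le L^2/(\Lambda b)$,
$$I_{t,0}\le2bL^{t-J}e^{12J_0}+\frac{2^{J+1}}n\le\frac2L+n^{-1+o(1)}\to0. \tag{B.8}$$

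**Step 4: symmetry.** If all paths of length at most $t$ from $v$ are admissible, then $(\mathcal G_v,\sigma_v)$ can be read from $\mathcal V_t(v)$. Let $\varepsilon_v$ be the total variation distance between the joint law of $M$ and $(\mathcal G_v,\sigma_v)$ and the product of their laws. By (B.5), (B.8), and Pinsker's inequality, $\sum_vp_v\varepsilon_v\to0$.

In the symmetric model, $\sigma_v$ is independent of the observed graph. Under the product law it is therefore independent of $(M,\mathcal G_v)$. Let $f_v=\mathbb P(\sigma_v=a\mid M,\mathcal G_v)-1/k$. The function $f_v\cdot(1\{\sigma_v=a\}-1/k)$ is bounded by one and has mean zero under the product law. Under the true law its mean is $\mathbb Ef_v^2$. Hence $\mathbb Ef_v^2\le2\varepsilon_v$.

Finally, $\epsilon y_v$ is a function of $(M,\mathcal G_v)$. By the Cauchy–Schwarz inequality,
$$\mathbb E|y^\top\chi^a|=\sum_v\sqrt{p_v}\,\mathbb E[\epsilon y_vf_v]\le\Bigl(2\sum_vp_v\varepsilon_v\Bigr)^{1/2}\to0.\qquad∎$$

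### B.4. Matching the bounds

*Proof of Theorem 4.3.* Proposition 2.2(1) gives $\mathcal T=O(L/\log L)$, so Theorem 4.1 applies. By (B.1), the algorithm makes $O(\mathcal T)$ passes. Moreover,
$$\Phi_\ell\le Lp_1+\sum_{j=L}^\ell\Phi^*_\ell/j\le(\psi_1/\psi_L+L)\,\Phi_\ell^* .$$
Under the conditions of part 2, this and (2.2) give $\Phi_\ell^*\ge\Phi_\ell^{1+o(1)}$. Hence $\mathcal T(\Phi^*_\ell)\le(1+o(1))\mathcal T+1$, which proves the upper bounds.

For the lower bounds, we may assume $b\ge\ell$. Then $\Phi_b\le(b/\ell)\Phi_\ell$, so
$$m:=e^{12L/\log L}\Phi_b\le\Phi_\ell^{1-o(1)}.$$
Suppose that $\bar m_{t+1}>L^{-2}$. Proposition 2.2(2) gives $F^{t+1}(m)\ge L^{-6(t+1)}$, and then part 1 gives $\mathcal T(m)\le(1+6\delta)(t+1)+1$. By part 3,
$$\mathcal T\le(1+o(1))(1+6\delta)\,t+C .$$
For $t$ in either stated range this is false for large $n$. So $\bar m_{t+1}\le L^{-2}$, and Theorem 4.2 applies. ∎

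## Appendix C. Proofs for Section 5

*Proof of Theorem 5.1.* Let $\alpha=\tau-2$ and $w=\psi_nm$. Then
$$F(m)=w\int_0^{1/w}V(x)\,dx\le Cw^\alpha. \tag{C.1}$$
In the other direction, $F(m)\ge V(1/w)\ge cw^\alpha$ for $n^{-\rho}\le w\le1$. By concavity, $F(m)\ge cn^{\rho(1-\alpha)}w$ for $w\le n^{-\rho}$.

We also have $\Phi_\ell\le V(n^{\varepsilon/2})+\ell n^{\varepsilon/2-1}\le n^{-\gamma}$ for some $\gamma>0$, and likewise for $\Phi_b$. Since $V(L^3)>\Phi_\ell$, it follows that $\psi_\ell\ge L^3$.

For the upper bound, consider any sequence with $m_0\ge n^{-2}$ and $m_s\ge(\kappa/8)F(m_{s-1})$. Put $w_s=\psi_nm_s$. Since $\kappa\psi_n\ge\psi_n^{1/2}$, we always have $w_s\ge\frac18\psi_n^{1/2}\min\{1,w_{s-1}\}$. The sequence grows in three phases.

- While $w_{s-1}\le n^{-\rho}$, each step gains a factor $n^{\rho(1-\alpha)}$. This takes $O(1)$ steps.
- While $n^{-\rho}\le w_{s-1}\le1$, we have $w_s\ge w_{s-1}^\alpha$. Since $\alpha^{t_\tau}=1/N$, after $\lceil t_\tau\rceil$ more steps $w_s\ge n^{-\rho/N}=\psi_n^{-\rho}$.
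- After $O(1)$ further steps, $w_s\ge2$. Then $F(m_s)=\hat F(m_s)=1$.

This applies both to the iterates of $F$ and to (3.1). Hence $\mathcal T(\Phi_\ell)=O(\log L)$, the hypotheses of Theorem 4.1 hold, and the algorithm makes at most $t_\tau+C$ passes.

For the lower bound, let $t\le t_\tau-C'$. Then $\Lambda=n^{o(1)}$, so $a_s=\log(1/\bar m_s)$ satisfies $a_0\ge c\log n$. By (C.1), $a_{s+1}\ge\alpha a_s-2\log\psi_n$. Therefore
$$a_{t+1}\ge\Bigl(c\alpha^{1-C'}-\frac2{1-\alpha}\Bigr)\log\psi_n\ge2\log L$$
when $C'$ is large. Theorem 4.2 applies. ∎

*Proof of Proposition 5.2, part 1.* Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(\Omega)$. By sign invariance, $\mathbb E[\Pi\mid A]$ is diagonal with trace at most $\ell$. Lemma B.1(d) and Markov's inequality give $\|\Pi Z\|_F\le n^{-1/5}$ with high probability.

The eigenvalues of $T_\perp$ lie in $[0,1]$, and those on $\operatorname{range}(Z_c)$ are at least $1/3$. So every $x\in\operatorname{range}(\Omega)$ satisfies
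$$\|Z_\star^\top T_\perp^qx\|_2\le2\cdot3^qn^{-1/5}\|T_\perp^qx\|_2 .$$
The factor tends to zero for $q\le L/6$. ∎

*Proof of part 2.* Write $\|f\|_1$ for the sum of the absolute values of the coefficients of a polynomial $f$. We first show that, with high probability,
$$\|f(S)\|_F^2\ge n^{0.9}\|f\|_1^2\qquad\text{whenever }\deg f\le q. \tag{C.2}$$

Call a node *light* if $\psi_i\le2\Psi/n$. There are at least $n/2$ light nodes, and their degrees are at most $\Delta=C\psi_n$. Edge indicators are pairwise independent, so with high probability the light nodes span at least $cn\psi_n$ edges. Repeatedly delete nodes of degree at most $q$ from this subgraph. Since $q=o(\psi_n)$, at least $n$ edges remain, and each extends to a self-avoiding path of any length $j\le q$.

For $1\le j\le q$, let $W_j(u,v)$ count the self-avoiding paths of length $j$ from $u$ to $v$ on light nodes. Then
$$\|W_j\|_F^2\ge n,\qquad S^j\ge\Delta^{-j}W_j\ \text{ entrywise}.$$

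Now let $i<j$. We bound $\langle S^i,W_j\rangle$ using $S=D^{1/2}(D^{-1}A)D^{-1/2}$ and Lemma B.1(a). Up to a constant, it is at most a sum over pairs in the graph $H$ of Section B.3. Each pair consists of a light path of length $j$ and a walk $x_0,\dots,x_i$ with the same endpoints, and it has weight $\prod_{s<i}2/\psi_{x_s}$.

The expected number of light paths is at most $n(\beta\Delta)^j$. Given the path, each step of the walk contributes one of the following factors to the expectation:

- at most $4q/\psi_n\le1$, if it follows an edge already used;
- at most $2\beta$, if it follows a new edge to a new node;
- at most $4\beta qp_1\le4\beta qn^{-1/2}$, if it follows a new edge to a node already used.

Some step must be of the third kind. Otherwise the path and the walk would form a tree in which the endpoints are at distance $j>i$. The expectation of the sum is therefore at most $(C\Delta)^qn^{1/2}$. Choose the constant in $q\le cN$ so that $(C\Delta)^q\le n^{0.01}$. By Markov's inequality, $\langle S^i,W_j\rangle\le n^{0.6}$ for all $i<j\le q$ with high probability.

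Let $P_0=1,P_1,\dots$ be the monic orthogonal polynomials for the form $\operatorname{trace}(f(S)g(S))$. If $P_0(S),\dots,P_{j-1}(S)$ are nonzero, then $P_j$ is defined and has its roots in $[-1,1]$. Thus $\|P_j\|_1\le2^j$, and
$$\langle P_j(S),W_j\rangle\ge\Delta^{-j}\|W_j\|_F^2-2^jn^{0.6}\ge\tfrac12\Delta^{-j}\|W_j\|_F^2 .$$
By induction, $\|P_j(S)\|_F\ge n^{0.49}/2$ for all $j\le q$. Expanding $f$ in this basis gives $\|f\|_1\le2^{q+1}\sqrt{q+1}\,n^{-0.49}\|f(S)\|_F$, which proves (C.2).

Let $\Omega_1,\dots,\Omega_\ell$ be the columns of $\Omega$. Given $A$, each $\Omega_r^\top S^i\Omega_{r'}$ has variance at most $2n$. With high probability, for all $i\le2q$ and all $r,r'$,
$$\bigl|\Omega_r^\top S^i\Omega_{r'}-1\{r=r'\}\operatorname{trace}S^i\bigr|\le n^{0.6},\qquad\|Z_\star^\top\Omega_r\|_2\le n^{0.1}.$$
Write a vector in the Krylov space as $y=\sum_rf_r(S)\Omega_r$, and let $\zeta=\sum_r\|f_r\|_1$. By (C.2),
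$$\|y\|_2^2\ge(n^{0.9}/\ell-n^{0.6})\zeta^2\ge n^{0.8}\zeta^2 .$$
Since $\|Z_\star^\top y\|_2\le n^{0.1}\zeta$, we conclude that $\|Z_\star^\top y\|_2\le n^{-0.3}\|y\|_2$. ∎
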